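# Slot Parity Suffices for Constant Throughput under Jamming without Collision Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nodes arrive over time on a multiple-access channel, each with one message to deliver, while an adversary may jam slots. Without collision detection and without a global clock, constant throughput cannot be guaranteed with high probability. For $n$ nodes and $d$ jammed slots, the best such guarantee that is linear in $d$ is $\Theta(n\log n+d)$ active slots. This has been read as a separation between channels with and without collision detection.

We show that the separation disappears once nodes know whether the current slot is odd or even. Let $N$ be a bound on $n+d$, unknown to the nodes. Let the adversary adapt to all past transmissions, but not to private coins or to who listens. Given slot parity, our algorithm uses $O(N)$ active slots, and each node sends or listens in only $\mathrm{polylog}(N)$ slots, both with high probability.

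With no clock at all, and with nodes listening in every slot, we obtain $O(N)$ active slots in expectation. The probability of exceeding $\lambda N$ is $2^{-\Omega(\log^2\lambda)}$. We prove that this tail is optimal among clockless algorithms of constant throughput, and that every such algorithm can be forced to make $N^{\Omega(1)}$ channel accesses at a single node.

## 1 Introduction

In *contention resolution*, anonymous nodes share a channel that can carry one message per time slot. Nodes join at times chosen by an adversary, and each leaves as soon as its message gets through. A slot is a *success* if exactly one node sends and the adversary does not *jam* it. With *collision detection*, a listener can tell a silent slot from a noisy one. Without it, a listener learns only whether the slot was a success.

One would like an algorithm to have constant throughput, to keep that throughput under jamming, and to let nodes sleep almost all the time. With collision detection all three goals can be met at once [1].

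Without collision detection, the known results point the other way. Bender, Kopelowitz, Kuszmaul and Pettie [3] achieved constant throughput on an unjammed channel, and proved that it cannot be achieved with high probability on a jammed one. Chen, Jiang and Zheng [6] determined the resulting trade-off: tolerating a constant fraction of jammed slots costs a logarithmic factor in throughput. Jiang and Zheng [9] reached this bound with few transmissions per node. All three algorithms listen in every slot. The conclusion drawn from this line of work is that robust constant throughput requires collision detection.

**Main contribution.** These lower bounds also assume that nodes have no common notion of time. We show that a single bit of common time, the parity of the slot number, removes the trade-off altogether. With this bit, all three goals can be met without collision detection. We also determine what survives in the original model, where the bit is not available. Constant throughput under jamming is still possible in expectation, and we find the best possible tail. Polylogarithmic energy, on the other hand, is then impossible.

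**Additional model details.** There is no collision detection. In each slot a node sends, listens or sleeps. Sending and listening are *channel accesses*. A sender learns whether it succeeded. Messages carry no control information, and nodes have only private coins.

The adversary, Eve, decides at the start of each slot how many nodes to inject and whether to jam. She knows which nodes sent in every earlier slot, so she is stronger than the adversary of [6]. She does not see the nodes' coins, and she cannot tell listening from sleeping.

In the *clockless model*, used in [3, 6, 9], a node can only count slots since its own arrival. In the *parity model* it also knows the current slot number modulo 2.

**Statement of results.** We write $\log$ for $\log_2$. An event holds *with overwhelming probability (w.o.p.) in $t$* if it fails with probability $2^{-\Omega(\log^2 t)}$ for large $t$. This is smaller than any inverse polynomial.

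**Definition 1.1.** Eve is *$N$-bounded* if the number of nodes she injects plus the number of slots she jams never exceeds $N$. A slot is *active* if some node is in the system. We write $A$ for the total number of active slots.

Constant throughput under jamming means $A=O(N)$. Our algorithms know neither $N$ nor the amount of jamming.

**Theorem 1.2 (Algorithmic Result, with Parity).** *In the parity model there are an algorithm and constants $c_1,c_2>0$ such that, against every $N$-bounded Eve,*
$$\Pr[A\ge t]\le 2^{-c_2\log^2 t}\qquad\text{for all } t\ge c_1N.$$
*Moreover, w.o.p. in $N$, every node makes $O(\log^{25}N)$ channel accesses.*

**Theorem 1.3 (Algorithmic Result, without a Clock).** *In the clockless model there are an algorithm, in which nodes never sleep, and constants $c_1,c_2>0$ such that, against every $N$-bounded Eve,*
$$\Pr[A\ge \lambda N]\le 2^{-c_2\log^2\lambda}\qquad\text{for all }\lambda\ge c_1.$$
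*In particular $\mathbb E[A]=O(N)$. Moreover, w.o.p. in $N$, every node sends $O(\log^{25}N)$ times.*

**Theorem 1.4 (Impossibility Result).** *Suppose a clockless algorithm satisfies $\Pr[A>bN]\le 1/10$ for some constant $b$, every $N$ and every $N$-bounded Eve. Then the following hold, with constants depending only on $b$.*

1. *For every integer $\lambda\ge2$, there are infinitely many $N$ for which some oblivious $N$-bounded Eve forces $\Pr[A>\lambda N]\ge 2^{-O(\log^2\lambda)}$.*
2. *There is $\gamma>0$ such that, for all large $t$, a lone node whose first $t$ slots are jammed makes more than $t^\gamma$ channel accesses with probability greater than $1/2$.*

By Markov's inequality, Theorem 1.4 applies to every clockless algorithm with $\mathbb E[A]=O(N)$. So both losses in passing from Theorem 1.2 to Theorem 1.3 are unavoidable.

*Remark 1.* The throughput bound of Theorem 1.2 extends to infinite executions. Let $n_t$ and $d_t$ count the arrivals and jammed slots among the first $t$ slots. Fix $s$, stop Eve just before she would exceed budget $2^is$, and take a union bound over $i\ge0$. It follows that w.o.p. in $s$, for all $t$ at once, $O(s+n_t+d_t)$ of the first $t$ slots are active. In the terminology of [6], this is $(f,g)$-throughput with both $f$ and $g$ constant.

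*Remark 2.* We have not optimized the exponent 25 or the constants, which are large.

**Related work.** The closest results under jamming are the following.

| Source | Collision detection | Clock | Active slots | Polylogarithmic per node |
|---|---|---|---|---|
| [2] | yes | none | $O(N)$ in expectation | sends |
| [1] | yes | none | $O(N)$ w.h.p. | sends and listens |
| [6, 9] | no | none | $\Theta(n\log n+d)$ w.h.p. | sends [9] |
| Theorem 1.2 | no | parity | $O(N)$ w.h.p. | sends and listens |
| Theorem 1.3 | no | none | $O(N)$ in expectation | sends |

The algorithm of [1] has a smaller energy exponent than ours, and it tolerates an adversary that sees internal states. Chang, Jin and Pettie [5] give another robust algorithm that uses collision detection.

De Marco, Kowalski and Stachowiak [7] obtain linear latency without collision detection on an unjammed channel, by letting successful nodes stay and coordinate the others. Cai et al. [4] study unjammed channels on which nodes never listen. They show that a full global clock helps there, and that expected and high-probability latency differ for memoryless protocols. Their bounds are superlinear.

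We borrow several ideas:

- Using a success as a synchronization point, and reading a success at boosted sending probabilities as evidence of low contention, come from [3, 6].
- Reserving a more aggressive second channel for stragglers is from [9]. So is doubling the sending probability after a boosted success, used there for simultaneous arrivals.
- Comparing two sending probabilities under success/failure feedback appears, for stochastic arrivals, in [8].
- Listening only polylogarithmically more often than sending is from [1].
- Part 1 of Theorem 1.4 is the argument of [6] with different parameters. Random arrivals are used in a similar way in [7].

**Paper outline.** Section 2 describes both algorithms. Section 3 analyzes them and proves Theorems 1.2 and 1.3. Section 4 proves Theorem 1.4.

## 2 The Algorithm

**Algorithm framework.** The *contention* of a slot is the sum of the sending probabilities. A node that hears only failures cannot tell whether contention is too high, contention is too low, or Eve is jamming. A lone node must then keep sending often, whereas a crowd must send rarely. The lower bounds exploit this conflict. Parity lets a node do both: it sends often in *rescue slots* and rarely in *main slots*. If the rescue slots are uncongested, the node soon succeeds there. If they are congested, the main slots have at least inverse-polylogarithmic contention, which a mostly sleeping node can detect.

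Detectable contention is not yet constant contention. A node that sends with probability $2^{-k}$ can afford to sample $\mathrm{poly}(k)$ slots, so hearing a success tells it only that contention is $O(\log k)$. We therefore boost its sending probability by a factor $\ln k$ in some main slots, called *probes*. A success in a probe indicates that the unboosted contention is $O(1)$.

**Achieving jamming resistance.** Nodes must agree on which slots are probes, and the parity bit is already in use. Probes must also be frequent, or Eve could afford to jam them all. We define them by the parity of the time since the last success in a main slot, provided that time is at most $k^7$. A sleeping node can determine this by waking up slightly early.

### 2.1 Algorithm Description

A *round* consists of an odd slot, its *main slot*, and the following even slot, its *rescue slot*. For a round $r$ let $a_r=r-r'$, where $r'$ is the last earlier round whose main slot was a success. If there is no such round, $a_r=\infty$. Round $r$ is a *$k$-probe* if $a_r$ is even and $a_r\le k^7$. It is *plain* if $a_r$ is odd or infinite.

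Let $T_k=\lceil 2^k/k^2\rceil$, and let $k_0$ be a sufficiently large constant. In particular, for $k\ge k_0$,
$$k^82^{-k}\le 1/8,\qquad (k+1)^7\le T_k,\qquad 1.9\,T_k\le T_{k+1}\le 2T_k .$$

> **Warm-up.** A new node waits for a round to begin and listens for $k_0^7$ rounds. It then *joins* with *level* $k=k_0$, and runs epochs until it succeeds.
>
> **Epoch at level $k$.** The epoch lasts $T_k$ rounds. In each round, using independent coins, the node
> - sends in the main slot with probability $2^{-k}\ln k$ if the round is a $k$-probe, and with probability $2^{-k}$ otherwise;
> - *monitors* the main slot with probability $k^82^{-k}$;
> - sends in the rescue slot with probability $k^42^{-k}$.
>
> The node gets a *signal* if it monitors the main slot of a $k$-probe and another sender succeeds in that slot.
>
> **Update.** After an epoch with a signal, $k\leftarrow\max\{k-1,k_0\}$. After an epoch without one, $k\leftarrow k+1$.

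**Sleeping.** A node tosses all the coins of an epoch when the epoch begins. Its coin for sending in a main slot is a uniform $U\in[0,1]$, to be compared with the sending probability. The node *marks* a round if $U<2^{-k}\ln k$ or if it will monitor that round. Only for marked rounds does it matter whether the round is a probe.

The node observes the main slots of the marked rounds, of the $k^7$ rounds before each marked round (within the epoch), and of the last $(k+1)^7$ rounds of the epoch. Otherwise it sleeps unless it is sending. Together with the warm-up, these observations let it classify every marked round. Tossing coins early changes nothing that Eve sees, so the analysis may treat each coin as tossed in its own slot.

### 2.2 The Clockless Variant

Here nodes never sleep. A node is *fresh* until it first hears a success, and *synchronized* afterwards.

> **Fresh nodes** run binary exponential backoff. A node keeps a *counter* $i$, initially 1. It sends with probability $2^{-i}$ in each slot, and increments $i$ after each failed transmission.
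>
> **Synchronized nodes** run the algorithm of Section 2.1, starting with the warm-up. A new round begins after every success and after every rescue slot. Thus a rescue slot is skipped when the preceding main slot is a success.

All synchronized nodes have heard the latest success, so they agree on the rounds.

## 3 Algorithm Analysis

### 3.1 Tools and Notation

We use two standard facts.

**Fact 3.1.** *Let senders act independently, with probabilities that are at most $1/2$ and sum to $\Gamma$. Let $P_i$ be the probability that exactly $i$ of them send. Then*
$$P_0\ge4^{-\Gamma},\qquad \Gamma4^{-\Gamma}\le P_1\le\Gamma e^{1-\Gamma},\qquad P_1\le2\Gamma P_0 .$$

This follows from $4^{-p}\le 1-p\le e^{-p}$ and $P_1=P_0\sum p/(1-p)$.

**Fact 3.2.** *Suppose a process adaptively performs at most $t$ trials, each of which is a hit with conditional probability at least $\pi$. The probability that its first $m$ trials take place and all miss is at most $e^{-\pi m}$. Also, w.o.p. in $t$, the number of trials is at most $(2/\pi)(\#\text{hits}+\log^2t)$.*

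For the second claim, the first $m$ trials take place and contain fewer than $\pi m/2$ hits with probability at most $e^{-\pi m/8}$. Sum this over $(2/\pi)\log^2t<m\le t$.

Sections 3.1–3.4 analyze the algorithm of Section 2.1. To cover the clockless variant as well, we give Eve an extra power. At the start of any slot she may add *outsiders*, which send independently with probabilities of her choice, each at most $1/2$. She sees their transmissions. A success by an outsider looks like any other success. A slot is *disturbed* if it is jammed or if the contention of the outsiders exceeds 1.

In these sections a "node" is one that has joined. A round is *live* if some node is present at its start. We number the live rounds consecutively, although $a_r$ is still measured in actual rounds. We fix a large $t$, **assume that at most $t$ nodes join**, and consider only the first $t$ live rounds (all of them, if there are fewer). Let
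$$D=\#\text{joins}+\#\text{successes}+\#\text{disturbed slots}$$
in these rounds. Reaching level $k+1$ takes at least $T_k$ rounds, so all levels are at most $K=2\log t$.

Let $k_v$ be the level of node $v$. Summing over the nodes present at the start of round $r$, put
$$C_r=\sum_v2^{-k_v},\qquad C_r^{\ge k}=\sum_{v:\,k_v\ge k}2^{-k_v},\qquad R_r=\sum_vk_v^42^{-k_v}.$$
An epoch is *closed* if its node begins another epoch by round $t$. A closed epoch is a *down epoch* if it contains a signal, and an *up epoch* otherwise.

### 3.2 Bounding the Average Contention

**Lemma 3.3.** *W.o.p. in $t$, $\sum_rC_r\le1400\,t$.*

*Proof.* Give an epoch of level $k$ the weight $w_k=2^{-k}T_k\in[k^{-2},2k^{-2}]$. Then $\sum_r C_r$ is at most the total weight of all epochs.

Consider two consecutive level-$k$ epochs of a node. Either the first is a down epoch, or the node has a down epoch of level $k+1$ between them. Since $\sum_{k\ge k_0}w_k\le1$ and $w_{k-1}\le3w_k$, we get
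$$\sum_rC_r\le t+4\cdot(\text{total weight of down epochs}).\tag{1}$$

Call round $r$ *$k$-light* if $C_r^{\ge k}\le24$. A down epoch of level $k$ is *justified* if it contains a $k$-light round.

*Justified epochs.* The *core* of a level-$k$ epoch consists of the rounds $r$ such that the epoch contains every round within distance $T_k/4$ of $r$. The core has at least $T_k/2$ rounds.

Fix $r$ and consider the justified epochs whose core contains $r$. We claim that their values $2^{-\text{level}}$ sum to at most $7\cdot24$. Let $k$ be the lowest level among them. Then some $k$-light round $s$ satisfies $|s-r|<T_k$.

- The epochs of level $j\ge k+3$ all contain $s$, because $T_j\ge4T_k$. Together they contribute at most $C_s^{\ge k}\le24$.
- For each $j\in\{k,k+1,k+2\}$, every one of the level-$j$ epochs contains either the last $j$-light round up to $r$ or the first one after $r$. So level $j$ contributes at most $2\cdot24$.

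This proves the claim. Summing over $r$, the justified epochs have total weight at most $2\cdot7\cdot24\,t=336\,t$.

*Unjustified epochs.* Let $Z_r$ count the nodes that get a signal in round $r$ although $r$ is not light for their level. The unjustified down epochs have total weight at most $\sum_rZ_r$.

Condition on the history before the coins of the main slot of $r$. Let $\Gamma$ be the total contention of that slot, and let $\kappa$ be the largest level for which $r$ is not light. If $Z_r$ can be positive, then $r$ is a $k$-probe for some $k\le\kappa$, and hence a $j$-probe for every $j\ge\kappa$. Therefore $\Gamma\ge24\ln\kappa$, and also $\Gamma\ge C_r$.

Let $Y$ be the number of monitoring nodes of level at most $\kappa$. It is independent of the transmissions in the slot, and $\mathbb E[Y]\le\kappa^8C_r\le \Gamma e^{\Gamma/3}$. Since $Z_r\le Y\cdot\mathbf 1[\text{success}]$, Fact 3.1 gives
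$$\mathbb E[Z_r\mid\text{history}]\le\Gamma^2e^{1-2\Gamma/3}\le4 .$$

If $\Gamma>\log^2t$, a success has probability $2^{-\Omega(\log^2t)}$. Otherwise $\mathbb E[Y]\le K^8\log^2t$, and a Chernoff bound gives $\Pr[Y>t^{1/4}]\le2^{-t^{1/4}}$. So w.o.p. all $Z_r$ are at most $t^{1/4}$. Azuma's inequality, applied to $\min\{Z_r,t^{1/4}\}$, now gives $\sum_rZ_r\le5t$ w.o.p.

By (1), $\sum_rC_r\le t+4\cdot341\,t\le1400\,t$. ∎

Call a round *bad* if $C_r>1$, or it contains a success, or it contains a disturbed slot.

**Lemma 3.4.** *W.o.p. in $t$, there are at most $t/1000+O(D)$ bad rounds.*

*Proof.* It suffices to count the rounds with $C_r>1$. Suppose such a round is not plain. Then the next round is plain. It also has $C_{r+1}\ge1/4$, because at most two nodes leave and levels rise by at most one. So the count is at most one plus twice the number of plain rounds with $C_r\ge1/4$.

By Lemma 3.3, at most $1400t/10^7$ rounds have $C_r>10^7$. At most $D$ rounds have a disturbed main slot. In each remaining plain round with $C_r\ge1/4$, the main slot has contention in $[1/4,10^7+1]$, so it is a success with probability $\Omega(1)$. By Fact 3.2 there are w.o.p. $O(D+\log^2t)$ such rounds. ∎

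### 3.3 Progress under Low Contention

An up epoch of level $k$ is *exposed* if no node has level above $k+1$ during it. It is *failed* if it is exposed and has at most $T_k/10$ bad rounds. For each $k$, cut the rounds into *$k$-blocks* of $T_k$ consecutive rounds. Let $F_k$ be the number of $k$-blocks in which some failed epoch of level $k$ begins.

**Lemma 3.5.** *W.o.p. in $t$, $\sum_kT_kF_k\le t/50$.*

*Proof.* Fix $k$. Call a round *calm* if $C_r\le1$ and no level exceeds $k+1$. Let $u$ be a node of level $k$ in a calm round $r$. We distinguish two types of slots. Below, $c\in(0,1/16]$ and $c'>0$ are absolute constants that do not depend on $k_0$.

*Type I: an undisturbed rescue slot, with $R_r\le1$.* The other senders have contention at most 2. So $u$, if still present, succeeds with probability at least $k^42^{-k}/16$.

*Type II: an undisturbed main slot, with $R_r>1$.* The senders other than $u$ have contention between $\frac78(k+1)^{-4}$ and $1+\ln(k+1)$. On this interval $x4^{-x}$ is smallest at an endpoint. So a sender other than $u$ succeeds with probability at least $ck^{-4}$. If the round is a $k$-probe, $u$ gets a signal with probability at least $ck^42^{-k}$.

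An *opportunity* is a slot of type I, or a slot of type II in a $k$-probe. Consider a level-$k$ epoch of $u$, and condition on the history at the start of its first calm round. Define two events:

- $\mathcal E_1$: among the type II slots of the epoch, some $k^6$ consecutive ones are all failures.
- $\mathcal E_2$: the epoch has at least $T_k/4$ opportunities, yet $u$ neither succeeds nor gets a signal.

By Fact 3.2, $\Pr[\mathcal E_1]\le T_ke^{-ck^2}$ and $\Pr[\mathcal E_2]\le e^{-ck^2/4}$.

**Claim.** *If the epoch is failed, then $\mathcal E_1$ or $\mathcal E_2$ occurs.*

Assume that $\mathcal E_1$ does not occur. Discard three sets of rounds from the epoch.

1. The bad rounds. There are at most $T_k/10$. All other rounds are calm, undisturbed and free of successes.
2. The rounds with $a_r$ odd. Each of them either has a success or is followed by a round with $a_{r+1}$ even. So there are at most $(T_k+T_k/10+1)/2$.
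3. The remaining rounds with $R_r>1$ and $a_r>k^7$. Group them by the most recent success in a main slot. Different groups are more than $k^7$ rounds apart. Each group has fewer than $k^6$ rounds, since $\mathcle E_1$ does not occur. So there are at most $(T_k/k^7+1)k^6\le T_k/20$.

At least $0.3T_k-1\ge T_k/4$ rounds are left. Each has $R_r\le1$ or is a $k$-probe, so each contains an opportunity. In an up epoch $u$ neither succeeds nor gets a signal, so $\mathcal E_2$ occurs. This proves the claim.

Now fix a $k$-block and condition on the history at its start. A level-$k$ epoch that begins in this block lies within this block and the next. A calm round has at most $2^k$ nodes of level $k$, so at most $2T_k2^k$ of these epochs ever reach a calm round. Take a union bound over them, in the order in which they reach one. For large $k_0$, the block is counted in $F_k$ with probability at most
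$$2T_k2^k\big(T_ke^{-ck^2}+e^{-ck^2/4}\big)\le2^{-c'k^2}\le2^{-k}.$$

Hence, w.o.p., $F_k=0$ for all $k>\frac12\log t$.

For $k\le\frac12\log t$, note that whether a block is counted is determined by the end of the next block. So the number of counted odd-numbered blocks is stochastically dominated by a binomial variable of mean at most $2^{1-k}t/T_k$, and likewise for even-numbered blocks. Put $x=2^{-k/2}t/T_k\ge t^{1/4}$. By a Chernoff bound, each of the two numbers exceeds $x$ with probability at most $2^{-x}$. Therefore, w.o.p.,
$$\sum_kT_kF_k\le2t\sum_{k\ge k_0}2^{-k/2}\le t/50 .\qquad∎$$

### 3.4 Proof of the Algorithmic Result with Parity

The next lemma covers almost all of time by neighborhoods of exposed epochs. This spares us from tracking how nodes of different levels interact.

**Lemma 3.6.** *There is a constant $\eta>0$ such that, w.o.p. in $t$, either there are fewer than $t$ live rounds or $D\ge\eta t$.*

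*Proof.* Suppose that there are $t$ live rounds and that the bounds of Lemmas 3.4 and 3.5 hold. Write $s(e)$ for the first round of an epoch $e$. Given a round $r$, choose an epoch $e$ of maximum level $k$ subject to
$$|r-s(e)|\le3T_k .$$
Any epoch containing $r$ qualifies, so $e$ exists. Let $e'$ be the preceding epoch of the same node, if there is one. It cannot have level $k+1$, because $3T_k+T_{k+1}\le3T_{k+1}$ would contradict maximality. This leaves two cases.

*Case 1: $e'$ does not exist or has level $k$.* Then $k=k_0$, and $r$ is within $4T_{k_0}$ of a join or a success. This accounts for $O(D)$ rounds.

*Case 2: $e'$ is an up epoch of level $k-1$.* Then $|r-s(e')|\le7T_{k-1}$. Moreover $e'$ is exposed. Indeed, an epoch of level $j\ge k+1$ that meets $e'$ would begin within $3T_k+T_{k-1}+T_j\le3T_j$ of $r$, again contradicting maximality.

So all but $O(D)$ rounds lie in an interval $[s(e')-7T_j,\,s(e')+7T_j]$, where $e'$ is an exposed epoch and $j$ is its level. The intervals of failed epochs cover at most $15\sum_jT_jF_j\le0.3t$ rounds.

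In each of the other intervals, at least a $1/150$ fraction of the rounds are bad. Take a minimal subfamily of these intervals with the same union. It covers each round at most twice. So the union has at most $300$ times as many rounds as there are bad rounds, which is at most $0.3t+O(D)$.

Altogether $t\le0.6t+O(D)$. ∎

The energy bound rests on the observation that a node which often hears successes would itself have succeeded.

**Lemma 3.7.** *W.o.p. in $t$, every node makes $O(\log^{25}t)$ accesses during the first $t$ live rounds.*

*Proof.* Fix a node $u$ and an unjammed main slot in which $u$ has level $k$. Let $\Gamma,P_0,P_1$ refer to the senders other than $u$. By Fact 3.1 and a union bound, w.o.p. no node ever gets a signal in a slot with $\Gamma>\log^2t$.

Otherwise, $u$ gets a signal with probability at most $k^82^{-k}P_1\le M2^{-k}P_0$, where $M=2K^8\log^2t$. It succeeds with probability at least $2^{-k}P_0$. Let $\sigma$ be the number of signals that $u$ has received so far in such slots. Then
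$$(1+1/M)^{\sigma}\cdot\mathbf 1[u\text{ has not succeeded}]$$
is a nonnegative supermartingale starting at 1. So $\sigma$ ever reaches $M\log^2t$ with probability at most $2^{-\log^2t}$.

Hence w.o.p. every node has $O(\log^{12}t)$ down epochs. Its up epochs outnumber these by at most $K$.

In one epoch, the expected number of marked rounds and rescue transmissions is $O(k^6)$. By a Chernoff bound and a union bound, it is w.o.p. $O(K^6)$ in every epoch. Each epoch then costs $O(K^{13})$ accesses. ∎

*Proof of Theorem 1.2.* There are no outsiders, so $D\le2N$. Warm-ups account for $O(N)$ active slots, and every other active slot lies in a live round. Let $c_1$ be large and $t\ge c_1N$. If $A\ge t$, there are at least $t'=\lfloor t/3\rfloor$ live rounds, and $\eta t'>2N$. By Lemma 3.6, applied with $t'$, this has probability $2^{-\Omega(\log^2t)}$. The energy bound follows from Lemma 3.7 with $t=\lceil c_1N\rceil$. ∎

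### 3.5 Proof of the Algorithmic Result without a Clock

In the clockless variant, regard the fresh nodes as outsiders and the skipped rescue slots as jammed. The synchronized nodes then perform an execution of the kind analyzed above, so Lemmas 3.3–3.7 apply to them.

Fix an integer $t=\lambda N$, where $\lambda$ exceeds a sufficiently large constant, and consider only the first $t$ active slots. Since $t\ge\lambda$, an event that holds w.o.p. in $t$ also holds w.o.p. in $\lambda$.

Let $\Phi_s$ be the contention of the fresh nodes in slot $s$. It increases only when nodes arrive. A *spell* begins when a node arrives and no earlier fresh node is present. It ends with the next success. There are at most $N$ spells, and the set of synchronized nodes does not change during a spell. A spell is *pure* if this set is empty.

The $a$-th slot of a spell has *scale* $\lfloor\log a\rfloor$. Let $H=12000/\eta$. A slot $s$ of scale $j$ is *busy* if $\Phi_s\ge2^{-j/4}$ and the synchronized nodes have contention at most $H$ in it.

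**Lemma 3.8.** *W.o.p. in $t$, there are $O(t\lambda^{-1/3})$ busy slots.*

*Proof.* Set aside the jammed slots, of which there are at most $N$. Also set aside each slot in which at least $2^j$ fresh nodes are present, where $j$ is its scale. In a spell with $\nu$ arrivals these are among the first $2\nu$ slots, so there are at most $2N$ in total. Now consider a remaining busy slot $s$ of scale $j$.

*Case 1: $\Phi_s\le2+j/8$.* The total contention lies in $[2^{-j/4},H+2+j/8]$, so the slot is a success with probability at least $4^{-H-2}2^{-j/2}$. A success at scale $j$ ends a spell of length at least $2^j$. So there are at most $\min\{N,t2^{-j}\}$ such successes. By Fact 3.2, applied to each scale, the number of slots in this case is w.o.p.
$$\sum_{0\le j\le\log t}O\Big(2^{j/2}\big(\min\{N,t2^{-j}\}+\log^2t\big)\Big)=O\big(\sqrt{Nt}+\sqrt t\log^2t\big).$$

*Case 2: $\Phi_s>2+j/8$.* Nodes with counter above $j$ contribute less than 1 to $\Phi_s$. So those with counter at most $j$ contribute more than $(j+8)/8$. Call the slot a hit if at least $(j+8)/16$ of the latter nodes send. By a Chernoff bound, this has probability at least $1-e^{-1/8}$.

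A node sends at most $j$ times with counter at most $j$. So a spell of length $\ell$ with $\nu$ arrivals has at most $\min\{2^j,16\nu\}\le4\sqrt{2^j\nu}$ hits at scale $j$, and $O(\sqrt{\nu\ell})$ hits in all. By the Cauchy–Schwarz inequality, all spells together have $O(\sqrt{Nt})$ hits. By Fact 3.2, this case covers w.o.p. $O(\sqrt{Nt}+\log^2t)$ slots.

Finally, $\sqrt{Nt}=t\lambda^{-1/2}$ and $\sqrt t\log^2t=O(t^{2/3})=O(t\lambda^{-1/3})$. ∎

**Lemma 3.9.** *W.o.p. in $t$, fewer than $t/2$ of the slots contain a synchronized node.*

*Proof.* Let $t'=\lfloor t/5\rfloor$. Assume the conclusions of Lemmas 3.3 and 3.6 for $t'$, and that of Lemma 3.8. Suppose that at least $t/2$ slots contain a synchronized node. Warm-ups account for $O(N)$ of them, so $t'$ live rounds are completed. Hence $D\ge\eta t'$ for these rounds. Joins, successes, jammed slots and skipped slots contribute at most $4N$ to $D$. So at least $\eta t'-4N$ slots $s$ of these rounds have $\Phi_s>1$.

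For such an $s$, let $s'\le s$ be the latest main slot of a plain round. Every round that is not plain follows a plain one, so $s-s'\le3$. Either a node arrives in $(s',s]$, or $\Phi_{s'}>1$. In the latter case, $s'$ is busy or belongs to a live round with $C_r>H$. Therefore
$$\eta t'-4N\le4\big(N+O(t\lambda^{-1/3})+1400\,t'/H\big)\le\eta t'/2+O(t\lambda^{-1/3}).$$
This is false for large $\lambda$. ∎

Only the pure spells remain. They are the source of the weaker tail in Theorem 1.3.

**Lemma 3.10.** *W.o.p. in $\lambda$, at most $t/2$ of the slots lie in pure spells.*

*Proof.* Let $h=\lfloor(\log\lambda)/8\rfloor$. Call a slot $s$ of a pure spell *noisy* if it is jammed or $\Phi_s>2^{-h}$. An unjammed noisy slot that is not busy has scale below $4h$, so it is among the first $\sqrt\lambda$ slots of its spell. By Lemma 3.8, there are therefore w.o.p. $O(t\lambda^{-1/3})$ noisy slots.

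In each pure spell, fix one node that arrives in its first slot, and call it the *leader*. *Window $i$* of the spell consists of the slots in which the leader's counter is $i$. Given the history at its start, the length of this window is dominated by a geometric variable of mean $2^i$. We call $2^i$ its *size*. Window $i+h$ is *lucky* if windows $i,\dots,i+h-1$ contain at most $2^i$ noisy slots in total. All other windows, including windows $1,\dots,h$, are *ordinary*. Whether a window is lucky is known when it starts.

*Lucky windows.* Condition on the history at the start of window $i$. For a lucky window $i+h$ to start, one of two things must happen in window $i+m$, for each $0\le m<h$:

- the leader sends in one of the first $2^i$ noisy slots of that window, which has conditional probability at most $2^{-m}$; or
- the leader sends in a slot that is not noisy and fails, which has conditional probability at most $2^{-h}$.

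So a lucky window $i+h$ starts with probability at most
$$\delta=\prod_{m=0}^{h-1}(2^{-m}+2^{-h})\le2^{h-h(h-1)/2}.$$

The expected total size of all windows that start is at most $2N+2t\le4t$. Indeed, first windows have size 2, and a slot of window $i$ opens a window of size $2^{i+1}$ with probability at most $2^{-i}$. So the expected total length of the lucky windows is at most $2^h\delta\cdot4t$. By Markov's inequality, it exceeds $t/4$ with probability at most $16\cdot2^h\delta=2^{-\Omega(\log^2\lambda)}$.

*Ordinary windows.* Their total size is at most $2^{h+1}N+h2^h\cdot\#\text{noisy slots}$. For large $\lambda$, this is w.o.p. at most $W=t\lambda^{-1/5}$.

Take the ordinary windows in order for as long as their total size stays at most $W$, and let $L$ be their total length. A geometric variable $G$ of mean $m$ satisfies
$$\mathbb E[e^{\theta G}]=\frac1{1-m(1-e^{-\theta})}\le e^{2\theta m}\qquad\text{when }0\le\theta m\le1/2.$$
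Apply this window by window with $\theta=1/(2W)$. We get $\mathbb E[e^{L/(2W)}]\le e$, and so $\Pr[L>t/4]\le\exp(1-\lambda^{1/5}/8)$. ∎

*Proof of Theorem 1.3.* Every active slot contains a synchronized node or lies in a pure spell. By Lemmas 3.9 and 3.10, $A<\lambda N$ w.o.p. in $\lambda$. Integrating this tail gives $\mathbb E[A]=O(N)$.

Taking $\lambda=N$ shows that $A<N^2$ w.o.p. in $N$. Lemma 3.7 with $t=N^2$ then bounds the transmissions of synchronized nodes. The probability that some fresh node sends with counter above $\log^2N$ during the first $N^2$ active slots is at most $N^32^{-\log^2N}$. This bounds the transmissions of fresh nodes. ∎

## 4 Impossibility Results

Fix an algorithm as in Theorem 1.4. We may assume that $b\ge2$ is an integer. The *schedule* of a node is the random sequence of actions it would take if all its accesses returned failure. Since there is no clock, the schedules of different nodes, counted from their arrivals, are independent and identically distributed.

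Both parts of the theorem use the same arrival pattern. Let $\varepsilon=1/(10b)$. A *flood of length $t$* is a strategy in which Eve injects an independent $\mathrm{Poisson}(\varepsilon)$ number of nodes in each of slots $1,\dots,t$. She jams the first $\lceil\sqrt t\rceil$ slots, and possibly others.

**Lemma 4.1.** *There is no sequence of floods, of lengths $t\to\infty$, in which slots $1,\dots,t$ contain $o(t)$ jammed slots and $o(t)$ successes in expectation.*

*Proof.* Suppose there is one. With probability $1-o(1)$, Eve stays within budget $N=\lfloor3\varepsilon t\rfloor$, and the arrivals in the first $t/2$ slots outnumber the successes in all $t$ slots. In that case $A\ge t/2>bN$. Stopping Eve before she exceeds $N$ gives an $N$-bounded strategy that contradicts the hypothesis. ∎

**Optimality of the tail.** Following [6], we show that a node cannot send often, and then jam at random.

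*Proof of Theorem 1.4, part 1.* Let $S(x)$ be the expected number of sends in the first $x$ slots of a schedule. Consider a flood of length $t=x^2$ with no additional jamming. The number of scheduled sends in a slot $s\in(x,t]$ is Poisson with mean at least $\varepsilon S(x)$.

If $\varepsilon S(x)\ge3\ln t$, then with probability $1-o(1)$ none of these numbers equals 1. By induction on time, all nodes then follow their schedules and no success occurs. By Lemma 4.1, this can happen for only finitely many $x$. So $S(x)\le b'\log x$ for all large $x$, where $b'=6/\varepsilon$.

Put $m=2b'\log(4\lambda)$. It follows that $S(4\lambda x)-S(x)\le m$ for infinitely many powers $x$ of $4\lambda$. Take such an $x\ge2m$, and let $N=4x$. Eve injects one node and jams slots $1,\dots,x$. She also jams a uniformly random set of $2x$ slots in $(x,4\lambda x]$.

With probability at least $1/2$, the schedule has at most $2m$ sends in $(x,4\lambda x]$. Given this, they are all jammed with probability at least $(4\lambda)^{-2m}$. Hence
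$$\Pr[A>\lambda N]\ge\tfrac12(4\lambda)^{-2m}=2^{-O(\log^2\lambda)}.\qquad∎$$

**Necessity of listening.** A flood keeps contention logarithmic, so successes occur at a polynomially small rate. Nodes that rarely listen miss almost all of them, and Eve can afford to make up for the few nodes that do hear one.

*Proof of Theorem 1.4, part 2.* For every $N$, a schedule contains a send in $[N,bN]$ with probability at least $9/10$. Otherwise, injecting one node and jamming its first $N-1$ slots would violate the hypothesis.

Let $\gamma>0$ be a constant chosen below, and let $Q=\lfloor t^\gamma\rfloor$. Suppose that, for infinitely many $t$, a schedule has at most $Q$ accesses in its first $t$ slots with probability at least $1/2$. We derive a contradiction. This suffices, because a node whose slots are all jammed follows its schedule.

Call the first $Q$ accesses of a schedule *planned*. Whenever $bN\le t$, there is a planned send in $[N,bN]$ with probability at least $2/5$. The interval $[1,\sqrt t]$ contains $\Omega(\log t)$ disjoint intervals of this form. So in a flood of length $t$, the number of planned sends in each slot $s\in(\sqrt t,t]$ is Poisson with mean at least $\mu=\beta\ln t$. Here $\beta>0$ depends only on $b$. Set $\gamma=\beta/100$.

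A node becomes *touched* when one of its planned accesses falls in a slot that is a success, possibly its own. Until then it carries out all its planned accesses. Let $X_s$ be the number of planned sends in slot $s$ by nodes not touched before $s$. Let $\mathcal H_s$ consist of the arrivals up to slot $s$, together with the jamming and all transmissions before $s$. After the initial jammed slots, Eve jams slot $s\le t$ exactly when
$$\mathbb E[X_s\mid\mathcal H_s]<\mu/4 .$$

*Few successes and few touched nodes.* The history $\mathcal H_s$ determines the feedback of all earlier slots. Conditioning on it therefore constrains each node's coins separately, and the nodes remain independent.

Consider an unjammed slot $s$ and any node $u$. The contribution of the other nodes to $X_s$ is independent of $u$'s coins, and has conditional mean at least $\mu/4-1$. A success requires this contribution to be at most 1. By a Chernoff bound, that has probability at most $\pi=t^{-\beta/40}$ for large $t$.

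So the expected number of successes is at most $\pi t=o(t)$. The expected number of planned accesses is at most $\varepsilon tQ$, so the expected number of touched nodes is at most $\pi\varepsilon tQ$.

*Little jamming.* If $X_s<\mu/2$, then either slot $s$ has fewer than $\mu/2$ planned sends, or a touched node has a planned send in it. The first event has probability at most $e^{-\mu/8}$. Each touched node has at most $Q$ planned sends. Hence
$$\sum_{\sqrt t<s\le t}\Pr[X_s<\mu/2]\le te^{-\mu/8}+\pi\varepsilon tQ^2=o(t).$$
Whenever Eve's rule jams slot $s$, Markov's inequality gives $\Pr[X_s<\mu/2\mid\mathcal H_s]\ge1/2$. So the expected number of jammed slots is at most $\lceil\sqrt t\rceil$ plus twice the sum above, which is $o(t)$. This contradicts Lemma 4.1. ∎

*Remark.* Both proofs use the fact that random arrivals load every slot with a node's entire sending history. With slot parity, nodes can confine their frequent transmissions to the even slots, and no arrival pattern moves them into the odd ones. This is how Theorem 1.2 escapes these bounds, as well as the lower bound of [6].

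## References

[1] M. A. Bender, J. T. Fineman, S. Gilbert, J. Kuszmaul, and M. Young. Fully energy-efficient randomized backoff: Slow feedback loops yield fast contention resolution. *PODC*, 2024. arXiv:2302.07751.

[2] M. A. Bender, J. T. Fineman, S. Gilbert, and M. Young. Scaling exponential backoff: Constant throughput, polylogarithmic channel-access attempts, and robustness. *Journal of the ACM* 66(1), 2019.

[3] M. A. Bender, T. Kopelowitz, W. Kuszmaul, and S. Pettie. Contention resolution without collision detection. *STOC*, 2020. arXiv:2004.08039.

[4] Z. Cai, K. Chen, S. Du, T. Kopelowitz, S. Pettie, and B. Plosk. Contention resolution, with and without a global clock. arXiv:2602.12070, 2026.

[5] Y.-J. Chang, W. Jin, and S. Pettie. Simple contention resolution via multiplicative weight updates. *SOSA*, 2019.

[6] H. Chen, Y. Jiang, and C. Zheng. Tight trade-off in contention resolution without collision detection. *PODC*, 2021. arXiv:2102.09716.

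[7] G. De Marco, D. R. Kowalski, and G. Stachowiak. Time and energy efficient contention resolution in asynchronous shared channels. arXiv:2209.14140, 2022.

[8] S. Foss, B. Hajek, and A. Turlikov. Doubly randomized protocols for a random multiple access channel with "success–nonsuccess" feedback. *Problems of Information Transmission* 52(2), 2016.

[9] Y. Jiang and C. Zheng. Robust and optimal contention resolution without collision detection. *SPAA*, 2022. arXiv:2111.06650.
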